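# Faster Deterministic Quantile Approximation for Robust Estimators and Semialgebraic k-Enclosing Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $P$ be a set of $n$ points in $R^d$, for fixed $d\ge2$. An $\epsilon$-quantile approximation is a shape that contains at least $(1-\epsilon)qn$ points of $P$ and is no larger than the smallest shape containing $qn$ points. We compute one deterministically, on a real RAM, in time $O(n\log r+r^{\kappa+\delta})$. Here $r=1/(q\epsilon)$, $\delta>0$ is any constant, and $\kappa\ge d$ bounds the number of degrees of freedom of a shape of prescribed size. The algorithm handles every fixed semialgebraic family whose shapes can be enlarged to any greater size, on inputs that satisfy a compactness condition. For the standard robust estimators it suffices that no hyperplane contain $(1-\epsilon)qn$ points. We obtain $\kappa=d$ for strips and balls, $\kappa=d+1$ for annuli of minimum width or volume, and $\kappa=d(d+3)/2-1$ for ellipsoids. For each of these five problems, a smaller exponent would speed up clique detection by a polynomial factor, which no combinatorial algorithm is known to do.

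*Keywords:* Robust estimation, LMS regression, minimum volume ellipsoid, minimum width/volume annulus, polynomial partitioning.

## 1. Introduction

Several of the most robust estimators in statistics are found by covering a prescribed part of the data with a shape that is as small as possible [22]. The dimension $d\ge2$ is fixed throughout, and repeated data points are allowed.

**Problem definition:** *Given $n$ points $P$ in $R^d$, a family of shapes, and a quantile $0<q\le1$, find a smallest shape that contains at least $k=\lceil qn\rceil$ of the points.*

We are mainly interested in five instances.

- The least median-of-squares (LMS) estimator is the hyperstrip of least vertical width.
- The minimum volume ball (MVB) and minimum volume ellipsoid (MVE) estimate location and scatter.
- The minimum width annulus (MWA) and minimum volume annulus (MVA) fit a sphere to the data. For the MWA, a slab counts as an annulus centered at infinity, since otherwise a minimum need not exist.

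Exact solutions are expensive. Mount, Netanyahu, Piatko, Silverman and Wu [20] therefore studied *$\epsilon$-quantile approximations*, which may lose an $\epsilon$ fraction of the required points but may not exceed the optimal size. For fixed $q$ they gave a deterministic algorithm for the LMS, MVE, MWA and planar MVA, with running time stated as $O(n\log n+(1/\epsilon)^{O(d)})$. They asked whether the MVA can be treated when $d>2$.

The exponent that their proof yields is not linear in $d$. It is the product of the exponent of an $\epsilon$-approximation and that of an exact algorithm. The table compares it with our exponent $\kappa$. We write $D=d(d+3)/2$ and omit arbitrarily small additive constants.

| Estimator | From the proof in [20] | $\kappa$ | For $d=2$ |
|---|---|---|---|
| LMS | $(d+1)(d+2)$ | $d$ | $12\to2$ |
| MVB | not stated | $d$ | $2$ |
| MVE | $D(D+1)$ | $D-1$ | $30\to4$ |
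| MWA | $(d+2)^2$ | $d+1$ | $16\to3$ |
| MVA | plane only | $d+1$ | $20\to3$ |

**Theorem 1** *Fix $d\ge2$, $\delta>0$, and one of the five estimators, with $\kappa$ as in the table. Let $0<\epsilon\le1/2$ and $r=1/(q\epsilon)$, and suppose that every hyperplane contains fewer than $(1-\epsilon)qn$ points of $P$. On a real RAM, an $\epsilon$-quantile approximation can be computed deterministically in time*
$$O\left(n\log r+r^{\kappa+\delta}\right),$$
*and with success probability $0.99$ in time $O(r^{\kappa+\delta})$. If no hyperplane contains $k$ points, the exact estimator can be computed deterministically in time $O(n^{\kappa+\delta})$.*

The assumption on hyperplanes holds for points in general position as soon as $(1-\epsilon)qn>d$. Theorem 1 is a special case of Theorem 3 below, which needs neither a linearization of the shapes nor an exact algorithm. Our second result indicates that $\kappa$ is the natural exponent.

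**Theorem 2** *Fix $d\ge2$, one of the five estimators, a rational $0<q<1$, and an integer $B\ge1$. From a graph with $N$ vertices one can construct, in time $O(N^{B+16})$, a multiset of $O(N^{B+16})$ points with $O(\log N)$-bit rational coordinates and the following property. Its exact estimator has size at most a fixed value $s_0$ if and only if the graph has a clique on $h=\kappa B$ vertices.*

*Consequently, if quantile approximations can be computed under the assumption of Theorem 1 in time $O((n+1/\epsilon)^{\kappa-\delta})$ for some $0<\delta\le1$, then for all large $B$ such cliques can be detected in time $O(N^{h(1-\delta/(2\kappa))})$.*

It is conjectured that no combinatorial algorithm, meaning informally one that avoids Strassen-like methods, detects cliques this fast [1]. Our algorithm and reduction are combinatorial in this sense. Fast matrix multiplication does achieve such a speedup [21], so Theorem 2 is a barrier for combinatorial algorithms only.

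Section 2 reviews earlier work. Section 3 gives the generic algorithm, and Section 4 applies it. Section 5 proves two technical lemmas, Section 6 proves Theorem 2, and Section 7 lists open questions.

## 2. Background and previous results

### 2.1. Exact algorithms

The LMS hyperstrip can be found in $O(n^d)$ expected time [6]. Erickson, Har-Peled and Mount [11] showed that this is optimal for $k=\Omega(n)$ if testing affine degeneracy needs $\Omega(n^d)$ time. That problem has so far resisted the recent subquadratic algorithm for 3SUM [4], except for small coordinates [10]. The smallest $k$-enclosing disk can be found in $O(nk)$ expected time [14]. We do not improve these exact bounds.

For the MVE, enumerating support sets gives about $n^D$ candidates [20], and we know of no earlier worst-case bound below $n^D$.

### 2.2. Approximation algorithms

For constant $\epsilon$, the $\epsilon$-approximations of Chazelle and Matoušek [8] already make the method of [20] linear in $n$. The real issue is therefore the dependence on $\epsilon$. A random sample has size $O(r^2)$, so solving it exactly doubles the exponent of the exact algorithm.

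The work closest to ours is by Matheny and Phillips [16], on halfspace discrepancy. They subsample conflict lists while descending a hierarchical cutting. This gives a Monte Carlo structure for approximate halfspace counting in $R^m$, built in time $O(n+r^m\,\mathrm{polylog}\,r)$. They do not minimize the size of a shape, but their structure is the right benchmark.

- For balls and ellipsoids the lifted dimension is $m=\kappa+1$. Our whole algorithm is then faster than building their structure, by a factor of almost $r$ in the term that depends only on $r$.
- For strips and annuli $m=\kappa$, so their structure supplies the necessary counts at our exponent, with a smaller overhead than $r^\delta$. Here our contribution is to carry out the optimization and to remove the randomness.

### 2.3. Tools

We take from [16] the idea of thinning the lists along a hierarchy of the kind introduced by Chazelle [7]. Our partitions rest on theorems of Guth and Katz [13] and Guth [12], with zero sets handled by projection as in [2,3]. Choosing representatives from a partition to approximate a point set goes back to Matoušek [17]. The search over sizes is a simple form of parametric search [19].

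A set has *complexity* $b$ if it is a Boolean combination of at most $b$ polynomial sign conditions of degree at most $b$. As usual, the real RAM finds roots of polynomials of bounded degree at unit cost. For a first-order formula with boundedly many variables and bounded degree, quantifiers can then be eliminated, and a witness found, in time polynomial in its length [5].

We also use the following result [8,18]. For ranges of bounded complexity and constant $\alpha>0$, a weighted point set has an $\alpha$-approximation of constant size, computable deterministically in linear time. This is a weighted subset in which the weight fraction of every range is correct to within $\alpha$.

## 3. Generic Approach by Levels of Size

A *shape family* consists of a fixed semialgebraic parameter set $Z$, shapes $S(z)\subseteq R^d$ such that the relation $p\in S(z)$ is semialgebraic, and a continuous semialgebraic function $\mathrm{size}:Z\to[0,\infty)$. We require two properties, for an integer $\kappa\ge d$.

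**(F1)** Every *level set* $\{z:\mathrm{size}(z)=s\}$ has dimension at most $\kappa$.

**(F2)** For every $z$ and every $s\ge\mathrm{size}(z)$, some shape of size $s$ contains $S(z)$.

Let $\mu(z)=|P\cap S(z)|/n$. An input is *regular* if some $z$ has $\mu(z)\ge q$ and, for every $s$, the set $\{z:\mathrm{size}(z)\le s,\ \mu(z)\ge(1-\epsilon)q\}$ is compact. Note that $(1-\epsilon)q=q-1/r$.

**Theorem 3** *Fix $\delta>0$ and a shape family satisfying (F1) and (F2). For regular inputs with $\epsilon\le1/2$, an $\epsilon$-quantile approximation can be computed deterministically in time $O(n\log r+r^{\kappa+\delta})$, and with success probability $0.99$ in time $O(r^{\kappa+\delta})$.*

The proof uses two lemmas, which are proved in Section 5. The first compresses the data. Its exponent is the dimension of the data, however many parameters the shapes have. We write $w(\cdot)$ for weight.

**Lemma 1** *Fix $d$, $b$ and $\delta>0$. Given $t\ge2$ and a weighted set $A\subset R^d$ of total weight $W$, one can compute deterministically, in time $O(|A|\log t)$, a reweighted subset of size $O(t^{d+\delta})$ and total weight $W$ that preserves the weight of every set of complexity $b$ to within $W/t$.*

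The second lemma divides the parameter set. Call a point *undecided* on $C\subseteq Z$ if it lies in some but not all of the shapes $S(z)$, $z\in C$.

**Lemma 2** *For every $\delta>0$ there is a constant $\rho\ge2$ with the following property. Given a weighted set $A\subset R^d$, one can compute deterministically, in time $O(|A|+1)$, a partition of $Z$ into $O(1)$ cells of bounded complexity such that*

*(a) the points undecided on any one cell have weight at most $w(A)/\rho$, and*

*(b) every level set meets at most $\rho^{\kappa+\delta}$ cells.*

Part (b) holds for all sizes at once. We can therefore define a single tree without knowing the optimal size, and explore only the parts that meet a few level sets.

Put $L=\lceil\log_\rho 3r\rceil$ and $t_i=(L+1)\rho^{L-i}$. Give each point of $P$ weight $1/n$. Every node $v$ has a region $\Delta_v\subseteq Z$, a number $c_v$, and a weighted list $A_v$.

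(1) The root has region $Z$ and number $0$. Its list is obtained from $P$ by Lemma 1 with $t=t_0$.

(2) To *expand* a node $v$ of depth $i<L$, apply Lemma 2 to $A_v$. Each cell $C$ gives a child $u$ with $\Delta_u=\Delta_v\cap C$. To get $c_u$, add to $c_v$ the weight of those points of $A_v$ that lie in all shapes of $C$. To get $A_u$, apply Lemma 1 with $t=t_{i+1}$ to the points of $A_v$ that are undecided on $C$.

(3) Nodes of depth $L$ are leaves. A leaf is *accepted* if $c_v\ge q-2/(3r)$.

**Lemma 3** *If $\mu(z)\ge q$, then $z$ lies in the region of an accepted leaf. Every $z$ in the region of an accepted leaf has $\mu(z)\ge q-1/r$.*

**Proof.** By Lemma 2(a), the points compressed at depth $i$ have weight at most $\rho^{-i}$. Each compression therefore causes an error of at most $\rho^{-i}/t_i=\rho^{-L}/(L+1)$. Removing the decided points causes no error within the child's region. By induction, a node $v$ of depth $i$ satisfies
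$$\left|\mu(z)-c_v-w(A_v\cap S(z))\right|\le\frac{i+1}{L+1}\,\rho^{-L}\qquad\text{for all }z\in\Delta_v .$$
At a leaf, $w(A_v)\le\rho^{-L}\le1/(3r)$. Hence
$$c_v-\frac1{3r}\le\mu(z)\le c_v+\frac2{3r}.$$
The leaf regions partition $Z$, and both claims follow. □

Let $I_v=\{\mathrm{size}(z):z\in\Delta_v\}$. The region $\Delta_v$ is described by $O(\log r)$ polynomials of bounded degree. Thus $I_v$ is a union of $\log^{O(1)}r$ points and intervals, and it can be computed in time $\log^{O(1)}r$.

To *test* a value $s$, start at the root and expand exactly those internal nodes with $s\in I_v$. The test *succeeds* if it reaches an accepted leaf with $s\in I_v$.

**Lemma 4** *Once the root is known, a test takes time $r^{\kappa+\delta}\log^{O(1)}r$. If the test of $s$ fails, then no $z$ of size at most $s$ has $\mu(z)\ge q$.*

**Proof.** By Lemma 2(b), at most $\rho^{(\kappa+\delta)i}$ nodes of depth $i$ have $s\in I_v$. Their lists have size $O(t_i^{d+\delta})$, and each expansion takes time $t_i^{d+\delta}\log^{O(1)}r$. Since $d\le\kappa$, the total for depth $i$ is at most
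$$\rho^{(\kappa+\delta)i}\left((L+1)\rho^{L-i}\right)^{\kappa+\delta}\log^{O(1)}r=r^{\kappa+\delta}\log^{O(1)}r .$$
There are $O(\log r)$ depths.

If some $z$ of size at most $s$ has $\mu(z)\ge q$, then by (F2) so does some $z'$ of size exactly $s$. By Lemma 3, $z'$ lies in an accepted leaf, and the test reaches that leaf. □

**Lemma 5** *Suppose that some $z$ has $\mu(z)\ge q$. In time $O(n\log r)+r^{\kappa+\delta}\log^{O(1)}r$ one can find an accepted leaf $v$ such that $\inf I_v\le\mathrm{size}(z)$ for every such $z$.*

**Proof.** Compute the root once, in time $O(n\log r)$. Maintain an open interval $(s^-,s^+)$, initially $(-1,\infty)$. Only values inside the interval are tested. A failed test of $s$ sets $s^-=s$. A successful test sets $s^+=s$ and stores the leaf it found.

We proceed in rounds $i=0,\dots,L$. After round $i$, the set $I_v$ of every node of depth $i$ will either contain the interval or be disjoint from it. Nodes of the first kind are *active*. By Lemma 2(b), applied to any size in the interval, there are at most $\rho^{(\kappa+\delta)i}$ of them.

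In round $i$, generate the children of the active nodes of depth $i-1$; in round 0, take the root. Collect the endpoints of their sets $I_v$. Repeatedly test the median of the endpoints that lie in $(s^-,s^+)$, until none remains. This takes $O(\log r)$ tests and establishes the stated property, since the set $I_v$ of a child is contained in that of its parent. The expansions of all rounds together obey the time bound for one test.

Finally, among the stored leaf and the active accepted leaves, return one that minimizes $\inf I_v$. To see that this is correct, let $\mu(z)\ge q$. Lemma 4 gives $\mathrm{size}(z)>s^-$. If $\mathrm{size}(z)\ge s^+$, the stored leaf has $\inf I_v\le s^+\le\mathrm{size}(z)$. Otherwise the leaf containing $z$ is active, and it is accepted by Lemma 3. □

**Proof of Theorem 3.** Apply Lemma 5 with $\delta/2$ in place of $\delta$, and let $\tilde s=\inf I_v$. By Lemma 3, the part of $\Delta_v$ of size at most $\tilde s+1$ lies in the compact set
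$$\{z:\mathrm{size}(z)\le\tilde s+1,\ \mu(z)\ge q-1/r\}.$$
Hence the closure of $\Delta_v$ in $Z$ contains a parameter of size $\tilde s$, and every such parameter belongs to this compact set. We find one in time $\log^{O(1)}r$ and return its shape.

For the randomized bound, draw $O(r^2)$ points of $P$ independently and uniformly. With probability $0.99$, the sample estimates every $\mu(z)$ to within $1/(3r)$ [15]. Apply Lemma 5 to the sample, with $q-1/(3r)$ in place of $q$ and $3r$ in place of $r$. With respect to $P$, the resulting region has $\mu\ge q-1/r$ throughout, and its infimum size is at most the optimum. Finish as before. Since $\kappa\ge2$, the cost $O(r^2\log r)$ of the root is absorbed. □

**Remark:** Regularity is used only to pass from a region to a single shape. Without it, Lemma 5 still returns a set of shapes that each contain enough points and whose infimum size is at most the optimum.

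## 4. Applications

Property (F2) is clear for all five estimators: widen the strip, dilate the ball or ellipsoid, or increase the outer radius. Under the assumption of Theorem 1, any $(1-\epsilon)qn$ points of $P$ span $R^d$ affinely. Since $P$ has finitely many subsets, regularity follows from this statement, which we check in each case:

> The shapes of size at most $s$ that contain a given finite, affinely spanning set $Q$ form a compact set of parameters.

### 4.1. LMS.

A hyperstrip is given by $a_1\le x_d-\theta\cdot(x_1,\dots,x_{d-1})\le a_2$, and its size is $a_2-a_1$. Thus $\kappa=d$. A bound on the size bounds $\theta\cdot(x-x')$ for all $x,x'$ in the projection of $Q$. This bounds $\theta$, and then $a_1$ and $a_2$.

### 4.2. MVB/MVE.

A ball is given by its center and radius, so $\kappa=d$ and compactness is immediate.

An ellipsoid is $\{a+Mu:|u|\le1\}$ with $M$ symmetric and positive definite, and its size is $\det M$. Thus $\kappa=D-1$. If it contains $Q$, it contains a fixed ball, so the eigenvalues of $M$ are bounded below. The bound on $\det M$ then bounds them above, and $a$ is bounded as well.

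### 4.3. MWA/MVA.

For the MVA, take the center and the radii $0\le R_1\le R_2$ as parameters, with size $R_2^d-R_1^d$. Thus $\kappa=d+1$. Suppose the centers of annuli containing $Q$ tend to infinity. Then $\liminf(R_2-R_1)$ is at least the width of $Q$, which is positive, and the size is at least $R_2^{d-1}(R_2-R_1)\to\infty$. So a bound on the size bounds the center, and hence both radii. This answers the first question of [20].

For the MWA, let a shape be the closed $(s/2)$-neighborhood of the sphere or hyperplane $\alpha|x|^2+a\cdot x+c=0$, where
$$\alpha\ge0,\qquad |a|^2-4\alpha c=1,\qquad s\ge0,\qquad \alpha s\le1 .$$
The radius of the sphere is $1/(2\alpha)$, so these shapes are exactly the annuli and slabs. The size is $s$, and $\kappa=d+1$. Containing $Q$ forces $\alpha\le2/\mathrm{diam}\,Q$. The surface also passes through a point $x_0$ within $s/2$ of $Q$, and there $|2\alpha x_0+a|=1$. This bounds $a$ and $c$.

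The approximation bounds of Theorem 1 now follow from Theorem 3. For the exact bound take $q=k/n$ and $\epsilon=1/(2k)$. Then $r=2n$, and the output contains at least $k-1/2$ points, hence at least $k$. □

### 4.4. Generalizations.

Under the same assumption on hyperplanes, Theorem 3 applies to infinite cylinders of least radius, with $\kappa=2d-2$. It also applies to simplices of least volume, with $\kappa=d(d+1)-1$. Compactness follows as for balls and ellipsoids, respectively.

## 5. Proofs of Lemmas 1 and 2

Write $V(f)$ for the real zero set of a polynomial $f$. We use three facts about $R^m$. The implied constants depend on $m$ and $b$, but not on $E$.

**(A)** Given finitely many weighted points and $E\ge1$, there is a nonzero $f$ of degree at most $E$ such that each connected component of $R^m\setminus V(f)$ contains an $O(E^{-m})$ fraction of the weight [13]. Given finitely many weighted zero sets of nonzero polynomials of degree at most $b^2$, there is such an $f$ for which each component meets an $O(1/E)$ fraction of the weight [12]. Both theorems allow multiplicities, and hence weights.

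**(B)** There are $O(E^m)$ components. Only $O(E^{m-1})$ of them meet the zero set of a given nonzero polynomial of degree at most $b^2$ [23, Theorem A.2]. The components have complexity bounded in terms of $m$ and $E$ [5].

**(C)** After a linear change of coordinates, $x_m^{\deg f}$ has a nonzero coefficient in $f$. Ordering the roots in $x_m$ then splits $V(f)$ into at most $E$ semialgebraic *sheets*, each of which projects injectively to $R^{m-1}$.

A set $\sigma$ *splits* another set if it contains some but not all of it. For $\sigma$ of complexity $b$, let $g_\sigma$ be the product of the nonzero polynomials in its description. Then $\sigma$ cannot split a connected set that avoids $V(g_\sigma)$. If $\sigma$ has empty interior, then $\sigma\subseteq V(g_\sigma)$.

**Proof of Lemma 1.** We use induction on $d$. For $d=0$ a single point suffices. For $d\ge1$, let $E$ be a large constant.

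Compute an $E^{-d}$-approximation of $A$ for ranges whose complexity is that of the components in (B). Find the polynomial $f$ of (A) for this constant-size set, in constant time. Each component then contains an $O(E^{-d})$ fraction of the weight of $A$.

By (B), for any $\sigma$ of complexity $b$, the components that meet $V(g_\sigma)$ hold at most a fraction $1/\lambda$ of the weight. Here $\lambda=E/C_1$ and $C_1$ is independent of $E$. Choose $E$ so large that $\lambda\ge2$ and there are at most $\lambda^{d+\delta/2}$ components.

Recurse on the points of each nonempty component, to depth $\ell=\lceil\log_\lambda2t\rceil$. Replace the points of each leaf by one of them, carrying their total weight. At an internal node of depth $j$, the points on $V(f)$ remain to be treated. Project those of each sheet to $R^{d-1}$ and apply the induction hypothesis, with $\delta=1$ and parameter $t'_j=2\ell\lambda^{\ell-j}$. This is legitimate because the projected intersection of $\sigma$ with a sheet has complexity bounded in terms of $d$, $b$ and $E$.

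Fix $\sigma$. A node whose point set is not split by $\sigma$ causes no error, and none of its descendants is split. By induction on $j$, the split nodes of depth $j$ have total weight at most $W\lambda^{-j}$. The error is therefore at most
$$W\lambda^{-\ell}+\sum_{j<\ell}\frac{W\lambda^{-j}}{t'_j}=\frac32\,W\lambda^{-\ell}\le\frac Wt .$$
The size of the output is at most
$$\lambda^{\ell(d+\delta/2)}+\sum_{j<\ell}\lambda^{j(d+\delta/2)}\,O\big((t'_j)^d\big)=O\big(\ell^{d+1}\lambda^{\ell(d+\delta/2)}\big)=O(t^{d+\delta}).$$
Each point takes part in at most $\ell$ partitioning steps and at most one call in dimension $d-1$. The running time is thus $O(|A|\log t)$. □

For Lemma 2 we first prove an existence statement.

**Claim 1** *For all $m$, $b$ and $\delta>0$ there is a constant $C$ with the following property. Let $\rho\ge1$, and let a finite weighted family of subsets of $R^m$ be given, of complexity $b$ and total weight $W$. Then $R^m$ can be partitioned into at most $C\rho^{m+\delta}$ cells, of complexity bounded in terms of $m,b,\delta,\rho$, so that each cell is split by weight at most $W/\rho$. Moreover, any set of complexity $b$ with empty interior meets at most $C\rho^{m-1+\delta}$ cells.*

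**Proof.** The case $m=0$ is trivial. For $m\ge1$, apply (A) to the sets $V(g_\sigma)$, with a large constant $E$. As above, there is a $\lambda\ge2$, proportional to $E$, such that:

- each component meets at most a fraction $1/\lambda$ of the weight;
- there are at most $\lambda^{m+\delta/2}$ components;
- any one set $V(g_\sigma)$, for $\sigma$ of complexity $b$, meets at most $\lambda^{m-1+\delta/2}$ components.

For each component, recurse on those $\sigma$ for which $V(g_\sigma)$ meets it, to depth $\ell=\lceil\log_\lambda\rho\rceil$. The region of a node is the intersection of the components on its path. Only the sets passed to a node can split its region, and at depth $j$ they have weight at most $W\lambda^{-j}$. The leaf regions become cells.

At an internal node of depth $j$, consider each sheet of $V(f)$. Apply the induction hypothesis, with parameters $\lambda^{\ell-j}$ and $\delta/2$, to the projected intersections of the node's sets with that sheet. Lift the resulting cells to the sheet and intersect them with the region of the node. The node thus contributes $O(\lambda^{(\ell-j)(m-1+\delta/2)})$ cells, each split by weight at most $W\lambda^{-\ell}\le W/\rho$.

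There are at most $\lambda^{j(m+\delta/2)}$ nodes of depth $j$. A set of complexity $b$ with empty interior meets the regions of at most $\lambda^{j(m-1+\delta/2)}$ of them. Summing over $j$ gives
$$O\big((\ell+1)\lambda^{\ell(m+\delta/2)}\big)\quad\text{and}\quad O\big((\ell+1)\lambda^{\ell(m-1+\delta/2)}\big)$$
for the two counts, as required. □

**Proof of Lemma 2.** By (F1), $\dim Z\le\kappa+1$. A cell decomposition of $Z$ gives a fixed semialgebraic injection into $R^{\kappa+1}$, and we identify $Z$ with its image. The level sets then have empty interior. They and the sets $\sigma_p=\{z:p\in S(z)\}$ have bounded complexity.

Let $C$ be the constant of Claim 1 for $m=\kappa+1$ and $\delta/2$. Choose $\rho\ge2$ with $C(2\rho)^{\kappa+\delta/2}\le\rho^{\kappa+\delta}$. For the parameter $2\rho$, the claim gives a bound, independent of $A$, on the number and complexity of the cells.

As the cell ranges over all sets of that complexity, the ranges $\{p:\sigma_p\text{ splits the cell}\}$ have bounded complexity. Compute a $1/(2\rho)$-approximation $A'$ of $A$ for these ranges, in linear time. By Claim 1 there is a partition that satisfies (b), and satisfies (a) for $A'$ with $2\rho$ in place of $\rho$. These requirements form a first-order formula of constant size in the coefficients of the cells. We can therefore find such a partition in constant time. It satisfies (a) for $A$. □

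## 6. Proof of Theorem 2

We confine the solution to a small neighborhood of one shape, where containment is almost linear, and encode a clique in the residues of its parameters. Encoding by residues is classical [24]. Reductions from clique to robust fitting in growing dimension appear in [9]. The difficulty here is to use all $\kappa$ parameters in fixed dimension, although the data have only $d$ coordinates and, for ellipsoids, impose only one-sided constraints.

A *probe* is a point $u$ together with a direction $\nu_u$ and a linear form $\varphi_u$ on $R^\kappa$.

**Lemma 6** *For each estimator there are a size $s_0$, shapes $S_y$ of size $s_0$ for $y$ near $0\in R^\kappa$, a bounded set of probes, and a constant $C\ge1$, with the following properties.*

*(a) For small $\tau$ and $y$, the point $u+\tau\nu_u$ lies in $S_y$ if $\tau\le\varphi_u(y)-C(\tau^2+|y|^2)$, and lies outside it if $\tau>\varphi_u(y)+C(\tau^2+|y|^2)$.*

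*(b) There are finitely many rational probes, the* anchors*, whose forms positively span all linear forms. For small $\beta>0$, any shape of size at most $s_0$ that contains all anchor points $u-\beta\nu_u$ is contained in some $S_y$ with $|y|\le C\beta$.*

*(c) There are rational probes with forms $\psi(t)/(1+|t|^2)^2$, for $t\in\mathbb Z^{d-1}$. The coordinates of $\psi$ are integer polynomials of degree at most 4, and the forms $\psi(t)$ span all linear forms.*

**Proof.** By (F2), in (b) we may assume that the shape has size exactly $s_0$. In each case below, (a) is a first-order expansion.

*Strips.* Write $x=(x',x_d)$ and $y=(a,y_0)$, and let $S_y=\{x:|x_d-a\cdot x'-y_0|\le1\}$. The probes are $u=(x',\pm1)$ with $|x'|\le1$, where $\nu_u=\pm e_d$ and $\varphi_u=\pm(a\cdot x'+y_0)$. The anchors have $x'\in\{0,e_1,\dots,e_{d-1}\}$, with both signs. They force $|a\cdot x'+y_0|\le\beta$ at these points, which gives (b).

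*Ellipsoids and balls.* The ellipsoids with the volume of the unit ball are
$$S_y=\{x:|x|^2\le1+c(y)+a\cdot x+x^TAx\},$$
$$c(y)=\det(I-A)^{1/d}-1-\tfrac14a^T(I-A)^{-1}a .$$
Here $y=(a,A)$, the matrix $A$ is symmetric with trace zero, and $I-A$ is positive definite. For balls take $A=0$. We have $c(y)=O(|y|^2)$ near $0$, and $c(y)\le0$ everywhere by the arithmetic-geometric mean inequality.

The probes are the unit vectors $u$, with $\nu_u=u/2$ and $\varphi_u=a\cdot u+u^TAu$. For $y\ne0$, the function $u\mapsto\varphi_u(y)$ is nonzero and has mean zero on the sphere. It is thus negative at some rational $u$. By compactness of $\{|y|=1\}$, finitely many rational probes have positively spanning forms, and we take them as anchors. If $S_y$ contains the anchor points, then $y'=((1-\beta/2)a,(1-\beta/2)^2A)$ satisfies $\varphi_u(y')\ge-\beta$ for every anchor. Hence $y=O(\beta)$.

*Annuli.* Let $s_0$ be the size of the annulus with radii $d$ and $d+1$. For $y=(a,y_0)$, let $S_y$ have center $a$, outer radius $d+1+y_0$, and size $s_0$. Its inner radius is $d+\alpha y_0+O(y_0^2)$, where $\alpha=1$ for the MWA and $\alpha=(1+1/d)^{d-1}$ for the MVA. Each unit vector $v$ gives two probes:
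$$(u,\nu_u,\varphi_u)=\big((d+1)v,\ v,\ a\cdot v+y_0\big)\quad\text{and}\quad\big(dv,\ -v,\ -a\cdot v-\alpha y_0\big).$$
The anchors are those with $v=\pm e_i$. Their forms are all nonnegative only at $y=0$, so they span positively.

An annulus of size $s_0$ that contains the anchor points has width at most $1+O(\beta)$. For the MVA this holds because the outer radius is at least $d+1-\beta$, and at fixed volume the width decreases as that radius grows.

Now compare the outer anchor point farthest from $a$ with the inner anchor point nearest to $a$. Dividing the difference of their squared distances by the sum of their distances gives
$$\text{width}\ \ge\ \frac{(2d+1)(1-2\beta+2|a|_\infty)}{2d+1+2|a|}.$$
Since $|a|\le\sqrt d\,|a|_\infty$ and $\sqrt d<2d+1$, this forces $a=O(\beta)$. Letting $|a|\to\infty$ excludes slabs. The outer radius is now at least $d+1-O(\beta)$ and the inner radius at most $d+O(\beta)$. As the size is $s_0$, we get $y_0=O(\beta)$.

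For (c), put $\omega(t)=(2t,|t|^2-1)/(|t|^2+1)$. Use the upper probe with $x'=2t/(|t|^2+1)$ for strips, $u=\omega(t)$ for ellipsoids and balls, and the outer probe with $v=\omega(t)$ for annuli. If $\psi(t)(y)=0$ for all integer $t$, then the same holds for all real $t$, and in each case this gives $y=0$. □

**Encoding the graph.** We may assume that $N$ is large. Number the vertices $0,\dots,N-1$. Fix $t_1,\dots,t_\kappa$ such that the forms $\psi(t_i)$ are independent. Let $\Psi$ be the matrix with these rows, and let $J=\det\Psi$. The lattice $\Lambda=\{y:\Psi y\in J\mathbb Z^\kappa\}$ is contained in $\mathbb Z^\kappa$. For $y\in\Lambda$ put $x=\Psi y/J$.

Choose distinct primes $p_{il}\in[N,2N]$, for $i\le\kappa$ and $l\le B$. We read $x_i\bmod p_{il}$ as the vertex in slot $(i,l)$. By the Chinese remainder theorem, every assignment to the $\kappa B$ slots arises from some $y\in\Lambda$ with $|y|\le Y=O(N^B)$.

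A *constraint* is a condition $f_j(y)\in G_j$, where $f_j$ is an integer form and $G_j\subseteq\mathbb Z$. We use a constant number of them, of three kinds.

- For each $i$, require $\psi(t_i)(y)\in J\mathbb Z$. Together these say that $y\in\Lambda$.
- For each pair of slots $(i,l)$ and $(i',l')$, choose $t$ with coordinates in $[0,4N^2)$ such that $t\equiv t_i\pmod{p_{il}}$ and $t\equiv t_{i'}\pmod{p_{i'l'}}$. For $y\in\Lambda$, the integer $\psi(t)(y)$ is congruent to $Jx_i$ modulo $p_{il}$ and to $Jx_{i'}$ modulo $p_{i'l'}$. It therefore determines the contents of both slots. Require these to be adjacent vertices.
- For each anchor, take a positive multiple of its form with integer coefficients, and $G_j=\mathbb Z$.

The constraints can be satisfied if and only if the graph has a clique on $\kappa B$ vertices, and then they can be satisfied with $|y|\le Y$. Each $f_j$ equals $D_j\varphi_{u_j}$ for a probe $u_j$, where $D_j\ge1$ and both $D_j$ and $|f_j|$ are at most $H=O(N^8)$.

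The anchor forms are fixed and span positively. Hence there are integers $m_j\ge0$, positive for constraints of the first two kinds, such that
$$\sum_j m_jf_j=0,\qquad M:=\sum_jm_j=O(H).$$

**Placing the points.** Let $C'$ be a large constant. Put $Y'=CC'Y$ and $K=\lceil HY'\rceil+1$. Choose rationals $\xi$ and then $\eta$ to be small constant multiples of $1/(MH)$ and $\xi/(HK^2)$, respectively.

For integers $\theta\in[-K,K]$, let $g_j(\theta)$ be the largest element of $G_j\cup\{-K\}$ in $[-K,\theta]$. For $-K<\theta\le K$, place $m_j(g_j(\theta)-g_j(\theta-1))$ copies of the point
$$p_{j\theta}=u_j+\frac{\eta(\theta-\xi)}{D_j}\,\nu_{u_j}.$$
This uses at most $2KM=O(N^{B+16})$ points. For $|y|\le Y'$, the error in Lemma 6(a), multiplied by $D_j/\eta$, is $O(HK^2\eta)\le\xi$. Therefore
$$f_j(y)\ge\theta\ \Longrightarrow\ p_{j\theta}\in S_{\eta y}\ \Longrightarrow\ f_j(y)\ge\theta-2\xi. \tag{1}$$

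With $\beta=C'\eta Y$, place $2KM+2d+1$ copies of each anchor point. By Lemma 6(a), $S_{\eta y}$ contains the anchor points whenever $|y|\le Y$. Let $k$ be the number of anchor copies plus $KM$.

To make $k=qn$, add $O(KM)$ further copies of one anchor point, raising $k$ equally, and $O(KM)$ outliers. The outliers are the points $(i,i^2,\dots,i^d)$, $i=1,2,\dots$, scaled by a large fixed power of $N$.

Before scaling, any $2d+1$ outliers lie on no common hyperplane or sphere. The smallest shape enclosing them therefore has positive size. This size is defined by a fixed first-order formula in integers of magnitude $N^{O(1)}$. It is thus a nonzero root of an integer polynomial of bounded degree with coefficients $N^{O(1)}$, and so it is at least $N^{-O(1)}$. After scaling, no shape of size at most $s_0$ contains more than $2d$ outliers. Moreover no $S_y$ with $y$ small contains any of them; for strips this is because their last coordinate is the largest.

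**Correctness.** Suppose that $y$ satisfies the constraints and $|y|\le Y$. By (1), the shape $S_{\eta y}$ contains all anchor copies and at least $\sum_jm_j(f_j(y)+K)=KM$ further points. So it contains $k$ points.

Conversely, suppose that a shape of size at most $s_0$ contains $k$ points. It contains every anchor point, since the loss of one cannot be made up. By Lemma 6(b) we may assume that it is $S_{\eta y}$ with $|y|\le Y'$. Put $n_j=g_j(\lfloor f_j(y)+2\xi\rfloor)$. By (1), $\sum_jm_j(n_j+K)\ge KM$, that is, $\sum_jm_jn_j\ge0$.

The numbers $f_j(y)+2\xi-n_j$ are nonnegative. Since $\sum_jm_jf_j=0$, their sum with weights $m_j$ is at most $2\xi M$. Hence
$$|f_j(y)-n_j|\le2\xi M<1\qquad\text{whenever }m_j>0.$$
As $f_j(y)\ge-K+1$, it follows that $n_j\ne-K$, and so $n_j\in G_j$.

The constraints of the first kind now place $y$ within $O(\xi M)$ of some $\hat y\in\Lambda$. For each constraint of the second kind, the integer $f_j(\hat y)$ is within $O(\xi MH)<1$ of $n_j$, and so equals it. Thus $\hat y$ encodes a clique.

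Finally, a hyperplane misses some anchor point and contains at most $d$ outliers, so it contains fewer than $k$ points. The assumption of Theorem 1 therefore holds with $\epsilon=1/(2k)$, and for this $\epsilon$ a quantile approximation is exact. Since $(B+16)(\kappa-\delta)\le\kappa B-\delta B/2$ for $B\ge32\kappa/\delta$, the last assertion of the theorem follows. □

## 7. Discussion

We have shown that, for semialgebraic families satisfying (F1) and (F2) and for regular inputs, quantile approximation costs essentially one factor of $1/(q\epsilon)$ for each degree of freedom of a shape of given size. Some questions remain.

1. Can the factor $r^\delta$ be removed, or be replaced by a power of $\log r$?

2. Can algebraic methods, such as those of [4], lower the exponent $\kappa$? Theorem 2 does not exclude this.

3. Our constants come from quantifier elimination and are far too large for practical use. Is there a practical algorithm with the same exponent?
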